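# Asymptotically Delay-Optimal Scheduling of Replications with General Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicating a task on several servers shortens its service but delays other tasks. The policies known to be near delay-optimal for arbitrary arrivals need service times that are independent across servers and are New-Better-than-Used (NBU) or New-Worse-than-Used (NWU). This paper lets the service times and cancellation overheads of a task have a general joint distribution. We assume i.i.d. tasks, finite fourth moments, and a mild non-degeneracy condition. We show that one non-anticipative policy, which first maximizes the rate of task starts and then minimizes their variance, is asymptotically optimal. For bounded job sizes, the ratio of its mean average delay to the optimum tends to one as the optimum grows. The convergence is uniform over arrival sequences and holds against policies that know all future arrivals. No rate of convergence holds for all distributions, even with two independent servers, so a constant additive gap is impossible in general. A constant gap is recovered for bounded job sizes, bounded integer service times and constant integer overheads, provided the throughput-optimal rule is unique and aperiodic.

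**Index Terms.** Queueing systems, replications, delay optimality, correlated service times, arbitrary arrivals, martingales.

## I. Introduction

A job that is split into parallel tasks must wait for its slowest task. Large computer systems therefore run extra copies of slow tasks and keep the first result [1]. Each copy occupies a server that another task could use, so the scheduler must decide when and where to replicate, and which job to serve.

Sun, Koksal, and Shroff [2] studied this problem for arbitrary arrival sequences. For NBU service times, they proved that the Fewest Unassigned Tasks first (FUT) discipline with low-priority replication is within a constant of the optimal mean average delay. The comparison includes policies that know future arrivals. For NWU service times, zero cancellation overhead and nondecreasing job sizes, they proved that FUT with full replication is optimal. They left two questions open: how to schedule under general distributions, and how to handle correlation across servers.

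Both cases are common. A task that is usually fast but sometimes stalls need not be NBU or NWU, and a large task is large on every server. This paper answers both questions for the mean average delay of replications.

### A. Difficulty of General Service Times

Under NBU or NWU, one policy can be coupled to keep pace with every competitor on each sample path. In general, a competitor can exchange speed for regularity. Speed matters most when the queue will stay long, and low variance matters most when it may empty. A competitor that knows future arrivals knows which case it faces. Arbitrary arrivals also have no single time scale, so one diffusion limit does not suffice.

### B. Summary of Main Results

We propose the policy **Fewest Unassigned Tasks first with Fastest-then-Steadiest replication (FUT-FS)**. Its replication decisions do not depend on the arrivals. Let $D^*$ be the optimal mean average delay of a given job sequence. Under the moment and non-degeneracy assumptions of Section III, and for bounded job sizes, we prove the following.

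1. FUT-FS has delay $D^*+o(D^*)$ as $D^*\to\infty$, uniformly over job sequences (Theorem 1).
2. For any proposed error bound $\psi(D^*)=o(D^*)$, there is a two-server system in which every non-anticipative policy violates it (Theorem 2). So the form of the first result cannot be improved.
3. For bounded integer service times and constant integer overheads, two linear programs compute the policy. If the first has a unique, aperiodic solution, the delay is $D^*+O(1)$ (Theorem 3).

For general distributions the replication rule is obtained by compactness, and the constants are not explicit.

### C. Organization of the Paper

Section II reviews related work, and Section III gives the model. Section IV states the policy and the theorems, and Section V concludes. Appendix A develops the comparison method. Appendices B–E contain the remaining proofs.

## II. Related Work

### A. Systems Work

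Experiments show that replication reduces delay in storage services, computing clusters and networks [1], [3], [4]. They also show that it can increase delay at high load [4].

### B. Theoretical Work

Most optimality results for replication rely on aging properties such as NBU, NWU or log-concavity [2], [5], [6]. The near-optimality results of [7] for batch jobs also assume NBU service times. Anton, Righter, and Verloop [8] compare scheduling disciplines in nested redundancy systems. Zubeldia [9] obtains delay optimality with correlated copies for Poisson arrivals and exponential slowdowns, as the number of servers grows. For general distributions, Joshi and Kaushal [10] formulate throughput-optimal replication as a Markov decision process. Our first linear program is a version of their formulation. To our knowledge, no earlier replication policy was known to be asymptotically delay-optimal for general distributions on a fixed number of servers.

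Related ideas appear in other models. Xie et al. [11] prove heavy-traffic optimality in a generalized switch with Poisson arrivals, preemption and known durations. Chen, Grosof, and Berg [12] use service processes that ignore the queue. Atar, Castiel, and Reiman [13] study the choice between drift and variance in heavy traffic. Minimizing variance among average-optimal controls goes back to Mandl [14].

Our proofs use Gordin's martingale decomposition [15] and Lindeberg replacement with a smoothed maximum, as in [16]. The extremal role of the least variance for convex costs is familiar from Peng's central limit theorem [17]. We count jobs with a discrete form of an identity in [18]. The example in Theorem 2 is a variant of the restart problem of [19].

## III. Model and Formulation

### A. Notations and Definitions

Write $x^+=\max(x,0)$, $x^-=(-x)^+$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. *Slot* $t$ is the interval $[t,t+1)$ for an integer $t\ge0$. For a sequence $(Z_t)$, put $Z(s,t)=\sum_{s\le u<t}Z_u$. The letter $\kappa$ denotes a finite constant that may change between lines and never depends on the jobs or on a competing policy.

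### B. System Model

There are $m$ servers and $n<\infty$ jobs. Job $i$ arrives at time $a_i\ge0$ with $k_i$ tasks. It completes at the time $C_i$ when all its tasks have completed. Put
$$\mathcal I=(a_i,k_i)_{i\le n},\qquad K=\sum_i k_i,\qquad \bar k=K/n,\qquad k_{\max}=\max_i k_i .$$

Each task has a vector $(X_1,\dots,X_m,O_1,\dots,O_m)$. A copy on server $l$ needs time $X_l>0$, and cancelling it takes time $O_l\ge0$. The vectors are i.i.d. across tasks, with any dependence among their components.

A task *starts* when its first copy is placed on a server, and it is *unassigned* until then. It *completes* when one copy finishes. Copies may be added on free servers up to and including that instant. Service is non-preemptive: a copy may be cancelled only once its task has completed.

Let $W=\sum_l(X_l+O_l)$. Let $g$ be the *capacity*, the largest long-run rate at which tasks can be started (see Section IV-A).

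**Assumption 1.** $\mathbb E W^4<\infty$.

**Assumption 2.** $\Pr[\sum_l 1/X_l<g]>0$.

Assumption 1 is in force throughout. Assumption 2 says that a run of unlucky tasks can slow the system down. Serving without replication shows that $g\ge\sum_l1/\mathbb EX_l$. Hence Assumption 2 holds if the $X_l$ are independent and not all constant, if they all equal one non-constant variable, or if $\min_lX_l$ is unbounded.

### C. Scheduling Policies and Delay Metric

As in [2], $\Pi$ is the set of causal, non-preemptive policies. A policy knows the task distribution, observes completions and the ends of cancellations, and may idle and randomize. The set $\Pi$ includes *anticipative* policies, which know $\mathcal I$ in advance. Define
$$D(\pi,\mathcal I)=\frac1n\sum_{i=1}^n\mathbb E[C_i(\pi)-a_i],\qquad D^*(\mathcal I)=\inf_{\pi\in\Pi}D(\pi,\mathcal I).$$

## IV. Replications with General Service Times

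### A. An Asymptotically Optimal Policy

An **engine** is a policy for an initially empty system with an unlimited supply of tasks. Any $\pi\in\Pi$, run on a fixed $\mathcal I$, defines an engine. An engine may run a *phantom* task: it samples the task's vector privately and idles the servers that the task would occupy.

Let $N_t$ be the number of real tasks that an engine starts in slot $t$. Define
$$g=\sup_{\text{engines}}\ \limsup_{t\to\infty}\frac{\mathbb EN(0,t)}{t},\qquad Y(s,t)=g(t-s)-N(s,t).$$
Thus $Y$ is the shortfall from capacity. Let $\mathcal S$ be the weak closure of the set of laws of $(N_t)_{t\ge0}$ produced by engines. Let $\mathcal S^*$ consist of the stationary laws in $\mathcal S$ with $\mathbb EN_0=g$.

**Proposition 1.** *The set $\mathcal S^*$ is nonempty. For each $\mu\in\mathcal S^*$ there is $\sigma(\mu)\ge0$ such that, under $\mu$,*
$$\big|\,\|Y(0,b)\|_2-\sigma(\mu)\sqrt b\,\big|\le\kappa\quad\text{for all }b\ge1,\tag{1}$$
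*with $\kappa$ independent of $\mu$. The minimum $\sigma_*=\min_{\mathcal S^*}\sigma$ is attained by an ergodic law. Under Assumption 2, $\sigma_*>0$.*

**Definition 1.** An engine is **Fastest-then-Steadiest (FS)** if, possibly on a larger probability space, there are martingale differences $\xi_t$, bounded in $L^3$, whose sums $M(s,t)$ satisfy
$$\sup_t\mathbb E\Big|\sum_{u=t}^{t+L-1}\xi_u^2-\sigma_*^2L\Big|=o(L),\qquad \sup_T\Big\|\max_{(T-L)^+\le s\le T}[Y(s,T)-M(s,T)]\Big\|_3=o(\sqrt L).\tag{2}$$

**Proposition 2.** *An FS engine exists.*

Both propositions are proved in Appendix B.

**Algorithm 1 (FUT-FS).**

1. Run an FS engine from time $1$. It makes all placement, replication and cancellation decisions.
2. Admit a job that arrives in slot $t$ at time $t+1$.
3. When the engine starts a task, give it a task of the admitted job with the fewest unassigned tasks, among jobs that have any. If there is none, give it a phantom.

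**Theorem 1.** *Let Assumption 1 hold, and fix an FS engine. There is a constant $\kappa$, and for every $\varepsilon>0$ a constant $\kappa_\varepsilon$, such that for all $\mathcal I$*
$$D(\text{FUT-FS},\mathcal I)\le D^*(\mathcal I)+\varepsilon\sqrt K+\kappa_\varepsilon+\kappa\bar k\ln k_{\max}.$$
*If Assumption 2 also holds, then for all $\mathcal I$*
$$D(\text{FUT-FS},\mathcal I)\le(1+\varepsilon)D^*(\mathcal I)+\kappa_\varepsilon+\kappa\bar k\ln k_{\max}.$$

*Proof.* See Appendix A. ∎

The policy does not depend on $\varepsilon$. Since the bounds hold for every $\mathcal I$, they can be averaged over any arrival process that is independent of the task vectors. For bounded job sizes, FUT-FS is therefore asymptotically optimal in every regime where the optimal mean delay diverges. This includes heavy traffic with bursty or non-stationary arrivals.

Throughput alone does not determine the policy. Take $m=2$, zero overheads and $X_2\equiv1$. Let $X_1$ be integer-valued with $\Pr[X_1>x]=\frac15(\frac35)^{x-1}$ for $x\ge1$. Never replicating attains the capacity $5/3$, with variance $14/27$ per slot. Replicating every task that has spent one slot on server 1 also attains it, with variance $10/27$. (These are the formulas of Appendix D with all $\eta_x=0$.) So the first rule is not FS.

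### B. The Error Term Cannot Be Improved

**Theorem 2.** *Let $\psi\ge0$ be nondecreasing with $\psi(x)/x\to0$. There is a system with two independent servers, zero overheads and exponentially decaying service time tails, satisfying Assumptions 1 and 2, in which every non-anticipative policy $\pi$ has*
$$\sup_{\mathcal I:\,k_{\max}=1}\ \frac{D(\pi,\mathcal I)-D^*(\mathcal I)}{1+\psi\big(D^*(\mathcal I)+\sqrt n\big)}=\infty .$$

*Proof.* See Appendix D. ∎

Thus neither error term in Theorem 1 has a rate that is valid for all distributions. Taking $\psi=0$ shows that no non-anticipative policy extends the constant gap of [2] to general distributions.

### C. Bounded Integer Service Times

Suppose the $X_l$ are bounded integers, with any joint law, and the $O_l$ are constant integers. By Lemma 10, we may restrict actions to integer times at a cost of one unit of delay.

An engine then controls a finite Markov decision process. The state $x$ records what has been observed about the tasks that held servers in the last slot. We keep only reachable states. An action $\alpha$ cancels copies, adds copies and starts $n(\alpha)$ new tasks. Let $p(x'|x,\alpha)$ be the transition law. The capacity $g$ is the value of the linear program
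$$\max\sum_{x,\alpha}y(x,\alpha)n(\alpha)\quad\text{s.t.}\quad\sum_\alpha y(x',\alpha)=\sum_{x,\alpha}y(x,\alpha)p(x'|x,\alpha)\ \ \forall x',\tag{3}$$
over probability vectors $y$. An optimal dual solution is a function $h$ with
$$\Delta(x,\alpha):=g+h(x)-n(\alpha)-\mathbb E[h(x')\mid x,\alpha]\ge0.\tag{4}$$

Let $y^*$ be a vertex that minimizes $\sum y(x,\alpha)\operatorname{Var}[h(x')\mid x,\alpha]$ over the optimal solutions of (3). Every vertex is the stationary law of a deterministic rule on one recurrent class [20]. The **LP engine** follows the rule of $y^*$, starting inside its recurrent class with the help of phantoms. It is a lookup table computed offline, although the table may be exponentially large in $m$.

**Proposition 3.** *The LP engine is FS.*

**Theorem 3.** *In the setting of this subsection, suppose (3) has a unique optimal solution and its recurrent class is aperiodic. Then FUT-FS with the LP engine satisfies, for all $\mathcal I$,*
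$$D(\text{FUT-FS},\mathcal I)\le D^*(\mathcal I)+\kappa(1+\bar k\ln k_{\max}).$$

Both results are proved in Appendix E. For example, let $X_2\equiv1$, and let $X_1$ be $1$ with probability $4/5$ and $10$ otherwise, with zero overheads. Then $X_1$ is neither NBU nor NWU. The unique solution replicates after one slot, and Theorem 3 applies.

## V. Conclusion

Under finite fourth moments and mild non-degeneracy, and for bounded job sizes, the question of when to replicate has an asymptotic answer that does not depend on the arrivals: maximize throughput, and break ties by variance. Knowledge of future arrivals is then worth only a vanishing fraction of the delay, but that fraction can vanish arbitrarily slowly.

For NBU service times, the bounds of [2] remain stronger. They are explicit, hold in stochastic order, and depend less on the job sizes. Maximum lateness, coding, and ties in (3) are left open.

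## Appendix A: Comparison Method

The method has three steps.

1. **Decomposition.** The shortfall of any engine is a martingale plus a nondecreasing loss, up to a small error. Pushing the variance below $\sigma_*^2$ forces a loss.
2. **Gaussian comparison.** On a single window, a Gaussian walk of variance $\sigma_*^2$ separates the FS engine from all competitors.
3. **From windows to delay.** Each time receives a window length determined by the arrivals. A covering argument charges the resulting errors to the competitor's delay.

### A. Step 1: Decomposition

Let $\mathcal F_t$ be generated by the engine's random seed and its observations before time $t$. Number the tasks in order of their start times $s_j$. The time $s_j$ is determined by the seed and the vectors of earlier tasks, so it is independent of the $j$-th vector.

Whatever the engine does, task $j$ releases all its servers by time $s_j+W_j$. Put $R_t=\max_{j:s_j<t}(s_j+W_j-t)^+$, with $R_t=0$ if no task has started.

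**Lemma 1.**

(a) *Every moment of $N_t$ is bounded uniformly over engines and $t$, and $\kappa_0:=g\sup\|R_t\|_3<\infty$.*

(b) *If $B\in\mathcal F_t$ has positive probability, the law of $(N_{t+u})_{u\ge0}$ given $B$ is produced by an engine.*

(c) *$\mathcal S$ is convex and compact, and moments of the counts are continuous on it. It is closed under conditioning on an event of $(N_0,\dots,N_{t-1})$ and then shifting by $t$.*

*Proof.* (a) Choose $c>0$ with $\Pr[\min_lX_l\ge c]>0$. A task with $\min_lX_l\ge c$ holds its first server for time at least $c$. At most $m(1+1/c)$ such tasks start in a slot, so $N_t$ is dominated by a negative binomial variable. Also,
$$\mathbb ER_t^3\le\sum_{u<t}\mathbb EN_u\ \mathbb E\big[((W-(t-1-u))^+)^3\big]\le\kappa\,\mathbb E[W^3(W+1)].$$

(b) The new engine samples the old seed and the tasks started before $t$, conditionally on $B$. It then continues the old engine, treating those tasks as phantoms.

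(c) Randomization gives convexity. Part (a) gives tightness and uniform integrability. Events of finitely many counts are both open and closed, so (b) passes to limits. ∎

**Lemma 2.** *For every engine and horizon $T$, and all $s\le t\le T$,*
$$Y(s,t)=M(s,t)+\Lambda(s,t)+h_t-h_s.\tag{5}$$
*Here $M$ is a martingale, $\Lambda$ is nondecreasing, and $h_t\le0$ is adapted with $\|h_t\|_3\le\kappa_0$. The increments of $M$ and $\Lambda$ have $L^3$ norm at most $\kappa$.*

*Proof.* Let $\tau$ be a bounded integer stopping time. Run the engine until $\tau$, wait until the servers are free, and repeat independently. The renewal-reward theorem and the definition of $g$ give
$$\mathbb EN(0,\tau)\le g\,\mathbb E[\tau+R_\tau].\tag{6}$$
Define, over stopping times $\tau$,
$$h_t=\operatorname*{ess\,sup}_{t\le\tau\le T}\mathbb E[-Y(t,\tau)-gR_\tau\mid\mathcal F_t].$$
Taking $\tau=t$ gives $h_t\ge-g\,\mathbb E[R_t|\mathcal F_t]$. If one of these conditional expectations were positive on an event of positive probability, the engine of Lemma 1(b) would violate (6). So $h_t\le0$.

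The process $h_t-Y(0,t)$ is a Snell envelope and hence a supermartingale. Its Doob decomposition is (5). The bounds on the increments follow from those on $N_t$ and $h_t$. ∎

We record three facts.

- By (5), every law in $\mathcal S$ satisfies
$$\mathbb EY(s,t)\ge-\kappa_0.\tag{7}$$
- By the Burkholder and Minkowski inequalities, a martingale with increments bounded in $L^3$ satisfies
$$\big\|\max_{u\le L}|M(t,t+u)|\big\|_3\le\kappa\sqrt L.\tag{8}$$
- *Averaging.* Suppose a sequence of laws in $\mathcal S$ has $\mathbb EY(0,L)=o(L)$ as $L\to\infty$. Average each law over its first $L$ shifts. Every limit point is stationary with mean $g$, so it lies in $\mathcal S^*$.

The proofs of Propositions 1 and 2 use only the material above.

**Lemma 3.** *In (5), let $Z=(M+\Lambda)(t,t+\ell)$, $d=\mathbb E[Z|\mathcal F_t]\ge0$ and $v=\mathbb E[Z^2|\mathcal F_t]$. Uniformly over engines, horizons and $t$,*
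$$\mathbb E\big[(\sigma_*^2\ell-v)^+\mathbf 1\{d\le1\}\big]=o(\ell).$$

*Proof.* Otherwise there are $\eta>0$ and a sequence of cases with $\ell\to\infty$ in which $B=\{d\le1,\ v\le(\sigma_*^2-\eta)\ell\}$ has probability at least $\eta$. Condition on $B$ and shift $t$ to $0$. The martingale property is preserved, and the $L^3$ bounds grow by a factor of at most $\eta^{-1/3}$. Now
$$\mathbb E\Lambda(0,\ell)\le1,\qquad \mathbb EZ^2\le(\sigma_*^2-\eta)\ell.$$
The variable $\Lambda(0,\ell)/\sqrt\ell$ tends to zero in probability, and $M(0,\ell)^2/\ell$ is uniformly integrable by (8). Hence
$$\limsup\ \mathbb EM(0,\ell)^2/\ell\le\sigma_*^2-\eta.\tag{9}$$

Fix $b$, and let $U$ be independent and uniform on $\{0,\dots,\ell-b\}$. Lemma 1(b), averaging and (1) give
$$\liminf\|Y(U,U+b)\|_2\ge\sigma_*\sqrt b-\kappa .$$
On the other hand, (9) and orthogonality of increments give $\limsup\|M(U,U+b)\|_2^2\le(\sigma_*^2-\eta)b$. The variable $\Lambda(U,U+b)$ tends to zero in $L^1$ and is bounded in $L^3$, so it tends to zero in $L^2$. By (5),
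$$\sigma_*\sqrt b-\kappa\le\sqrt{(\sigma_*^2-\eta)b}+2\kappa_0\eta^{-1/3}.$$
This fails for large $b$. ∎

### B. Step 2: Gaussian Comparison

**Lemma 4.** *Let $F:\mathbb R^p\to\mathbb R$ be smooth with $0\le\partial_j^2F\le\beta\,\partial_jF\le\beta$ and $|\partial_j^3F|\le\beta^2$. Let $Z_1,\dots,Z_p$ be adapted, with conditional means $d_j\ge0$ and conditional second moments $v_j$. Let $G_j$ be i.i.d. $\mathcal N(0,s)$. If all absolute third moments are at most $\rho$, then*
$$\mathbb EF(Z)\ge\mathbb EF(G)-\frac\beta2\sum_j\mathbb E(s-v_j-2d_j/\beta)^+-p\beta^2\rho .$$
*If all $d_j=0$, then also*
$$\mathbb EF(Z)\le\mathbb EF(G)+\frac\beta2\sum_j\mathbb E(v_j-s)^++p\beta^2\rho .$$

*Proof.* Take $G$ independent of the filtration, and replace one coordinate at a time. Expand at $(Z_1,\dots,Z_{j-1},0,G_{j+1},\dots,G_p)$. Replacing $G_j$ by $Z_j$ changes the expectation by
$$\mathbb E\big[d_j\,\partial_jF+\tfrac12(v_j-s)\,\partial_j^2F\big],$$
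up to an error of $\beta^2\rho/3$. Use $\partial_jF\ge\partial_j^2F/\beta$ and $0\le\partial_j^2F\le\beta$, and sum over $j$. ∎

From now on, a star marks quantities of the fixed FS engine.

**Lemma 5.** *There is a function $\eta(L)\to0$ with the following property. Let $f$ be any real function on $\{(T-L)^+,\dots,T\}$, and let $G$ be a centered Gaussian walk with step variance $\sigma_*^2$. Put $\Gamma=\mathbb E\max_s[f(s)+G(s,T)]$. Then every engine satisfies*
$$\mathbb E\max_s[f(s)+Y(s,T)]\ge\Gamma-\eta(L)\sqrt L,$$
*and the FS engine satisfies*
$$\mathbb E\max_s[f(s)+Y^*(s,T)]\le\Gamma+\eta(L)\sqrt L.$$

*Proof.* Fix integers $k$ and $\ell$, and let $L$ be large. Going backward from $T$, cut the window into blocks of length $\ell$, and place grid points $t_i$ at spacing $\ell\lceil L/(k\ell)\rceil\le2L/k$. There are at most $k+1$ grid points. Let $s^+$ be the first grid point at or after $s$, and put $f_i=\max\{f(s):s^+=t_i\}$.

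Applying (8) in each cell of the grid gives
$$\mathbb E\max_s|M(s,s^+)|\le\kappa k^{1/3}\sqrt{L/k}.$$
The same bound holds for $G$ and for the martingale of Definition 1. Since $\Lambda$ is nondecreasing and $h_s\le0$,
$$Y(s,T)\ge(M+\Lambda)(s^+,T)+M(s,s^+)+h_T .$$
For $Y^*$ we use the upper bound in (2). So it suffices to compare maxima over the grid.

Put $\beta=k/\sqrt L$. For block increments $z$, define
$$F(z)=\frac1\beta\ln\sum_i\exp\Big(\beta\Big[f_i+\sum_{\text{blocks }j\text{ after }t_i}z_j\Big]\Big).$$
This is within $\ln(k+1)/\beta$ of the grid maximum. In each coordinate it has the form $\beta^{-1}\ln(ae^{\beta z_j}+b)$, so Lemma 4 applies with $s=\sigma_*^2\ell$, $p\le L/\ell$ and $\rho\le\kappa\ell^3$.

For a general engine, let $Z_j$ be the block increments of $M+\Lambda$. Once $2/\beta\ge s$,
$$(s-v_j-2d_j/\beta)^+\le(s-v_j)^+\mathbf 1\{d_j\le1\},$$
which has mean $o(\ell)$ by Lemma 3. For the FS engine, use the block increments of its martingale. Then $d_j=0$ and $\mathbb E|v_j-s|=o(\ell)$ by (2).

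In both cases the total error, divided by $\sqrt L$, is at most
$$\kappa k^{-1/6}+\frac{\ln(k+1)}k+k\,\delta(\ell)+\frac{\kappa k^2\ell^2}{\sqrt L}+o(1),$$
where $\delta(\ell)\to0$. Let $L\to\infty$, then $\ell\to\infty$, then $k\to\infty$. ∎

### C. Step 3: From Windows to Delay

Let $A_t$ tasks arrive in slot $t$, with $K$ tasks in total. For an engine, define $Q_0=0$ and $Q_{t+1}=(Q_t+A_t-N_t)^+$. Then
$$Q_T=\max_{0\le s\le T}[f_T(s)+Y(s,T)],\qquad f_T(s)=A(s,T)-g(T-s).$$
For integers $u\ge2/g$, define two deterministic queues:
$$q(T)=\max_sf_T(s),\qquad q_u(T)=\max_s\Big[f_T(s)+\frac{T-s}u\Big].$$
They are served at rates $g$ and $g-1/u$, and $0\le q\le q_u$. If $q_u(T)\le3u$, then
$$f_T(s)\le-\frac{T-s}{2u}\quad\text{whenever }T-s\ge x\tag{10}$$
holds for every $x\ge6u^2$.

**Lemma 6.**

(a) *If (10) holds for some $x\ge1$, then $\Xi_x=\max_{s\le T-x}[f_T(s)+Y^*(s,T)]$ satisfies*
$$\Pr[\Xi_x\ge0]\le\kappa u^3x^{-3/2},\qquad\mathbb E\,\Xi_x^+\le\kappa u^2x^{-1/2}.$$

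(b) *We have $\sum_{T:\,q_u(T)\le3u}\mathbb EQ_T^*\le\kappa u^2K$. At most $2K/g$ times $T$ have $q_u(T)>0$. Moreover, $\mathbb E\,\#\{T:Q_T^*>0\}\le\kappa K$.*

*Proof.* (a) On the range $2^ix\le T-s<2^{i+1}x$ we have $f_T(s)\le-2^ix/(2u)$. By (2) and (8), the maximum of $Y^*(s,T)^+$ on this range has third moment at most $\kappa(2^ix)^{3/2}$. For $Z\ge0$, use $\Pr[Z\ge a]\le\mathbb EZ^3/a^3$ and $\mathbb E(Z-a)^+\le\mathbb EZ^3/a^2$, and sum over $i$.

(b) If $s$ attains the maximum defining $Q^*_T$, then $Q^*_T\le A(s,T)$. Hence
$$\mathbb EQ^*_T\le\sum_{x=1}^TA_{T-x}\Pr[\Xi_x\ge0].$$
Bound the probability by $1$ for $x<6u^2$ and by (a) otherwise. Summing over $T$ gives the first claim. A run of $b$ consecutive times with $q_u>0$ needs at least $gb/2$ arrivals, which gives the second. The third follows from the first two with $u=\lceil2/g\rceil$. ∎

**Lemma 7.** *If $\sigma_*>0$, there is $c>0$ such that, for all large $u$, all arrivals and all engines,*
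$$\#\{T:q_u(T)>3u\}\le8\,\#\{T:\mathbb EQ_T\ge cu\}.$$

*Proof.* Call $T$ *heavy* if $q(T)\ge u$, or if $T\ge u^2$ and $f_T(T-u^2)\ge-5u$. In the first case $\mathbb EQ_T\ge u-\kappa_0$ by (7). In the second case Lemma 5 gives
$$\mathbb EQ_T\ge u\,\mathbb E(\sigma_*Z-5)^+-\eta(u^2)u,$$
with $Z$ standard normal. So heavy times have $\mathbb EQ_T\ge cu$ for large $u$.

Let $I(s,t)=q(t)-q(s)+g(t-s)-A(s,t)\ge0$ be the unused capacity of $q$. Consider a maximal run $\{a+1,\dots,a+b\}$ on which $q_u>0$. Since $q(a)=q_u(a)=0$, every $T$ in the run satisfies
$$I(a,T)=q(T)-q_u(T)+(T-a)/u .$$
Therefore $I(a,a+b)\le b/u$ and $q(T)\ge q_u(T)-b/u$.

*Case 1: $b\le2u^2$.* Every $T$ in the run with $q_u(T)>3u$ has $q(T)>u$, so it is heavy.

*Case 2: $b>2u^2$.* There are more than $b/2$ times $T\in[a+u^2,a+b]$. Their values $I(T-u^2,T)$ sum to at most $ub$, so at least $b/4$ of them have $I(T-u^2,T)\le4u$. For each such $T$, either $q(T-u^2)\ge u$ or $f_T(T-u^2)\ge-5u$. So $T-u^2$ or $T$ is a heavy time in the run. The run therefore contains at least $b/8$ heavy times.

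Summing over the runs proves the lemma. ∎

**Lemma 8.** *For every $\varepsilon>0$, all arrivals and all engines,*
$$\sum_T\mathbb EQ^*_T\le\sum_T\mathbb EQ_T+(\varepsilon\sqrt K+\kappa_\varepsilon)K.$$
*If $\sigma_*>0$, then also*
$$\sum_T\mathbb EQ^*_T\le(1+\varepsilon)\sum_T\mathbb EQ_T+\kappa_\varepsilon K.$$

*Proof.* If (10) holds, Lemmas 5 and 6(a) give
$$\mathbb EQ^*_T\le\mathbb EQ_T+2\eta(x)\sqrt x+\kappa u^2x^{-1/2}.\tag{11}$$

For the first claim, take $u=\lceil2/g\rceil$ and $x=\lceil2K/g\rceil$. Then (10) holds for every $T$. Apply (11) to the at most $2K/g$ times with $q_u(T)>0$, and Lemma 6(b) to the others.

For the second claim, fix $\delta>0$. Choose an integer $J\ge6$, and then $u_0$, so that for all $u\ge u_0$ Lemma 7 holds and the error in (11) with $x=Ju^2$ is at most $\delta u$. Let $u(T)$ be the least $u\in\mathcal U=\{u_0,2u_0,4u_0,\dots\}$ with $q_u(T)\le3u$.

Times with $u(T)=u_0$ contribute at most $\kappa u_0^2K$, by Lemma 6(b). Every other time has $\mathbb EQ^*_T\le\mathbb EQ_T+\delta u(T)$. By Lemma 7,
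$$\sum_{T:\,u(T)>u_0}u(T)\le\sum_{u\in\mathcal U}2u\,\#\{T:q_u(T)>3u\}\le16\sum_{u\in\mathcal U}u\,\#\{T:\mathbb EQ_T\ge cu\}\le\frac{32}c\sum_T\mathbb EQ_T .$$
Take $\delta=c\varepsilon/32$. ∎

It remains to pass from tasks to jobs. Put $w_r=1/r-1/(r+1)$ for $r<k_{\max}$ and $w_{k_{\max}}=1/k_{\max}$, so that $\sum_{r\ge k}w_r=1/k$. Let $Q^{(r)}$ be the queue above when it is fed only by the $K_r$ tasks of jobs with $k_i\le r$. Then $\sum_rw_rK_r=n$.

**Lemma 9.** *For any $\pi\in\Pi$ and its engine,*
$$nD(\pi,\mathcal I)\ge\sum_rw_r\sum_T\mathbb EQ^{(r)}_T-n.$$
*For FUT-FS,*
$$nD(\text{FUT-FS},\mathcal I)\le\sum_rw_r\sum_T\mathbb EQ^{*(r)}_T+\kappa K(1+\ln k_{\max}).$$

*Proof.* Under $\pi$, let $\gamma_i$ be the number of unassigned tasks of job $i$ just before time $T$, with $\gamma_i=0$ if the job has not arrived. Then
$$\#\{i:\gamma_i>0\}\ge\sum_i\frac{\gamma_i}{k_i}=\sum_rw_r\sum_{i:k_i\le r}\gamma_i\ge\sum_rw_rQ^{(r)}_T .$$
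Job $i$ is counted for at most $C_i-a_i+1$ values of $T$. This gives the first bound.

Under FUT-FS, let $\gamma_i$ count the admitted unassigned tasks of job $i$, and put $Z^{(r)}=\sum_{i:\gamma_i\le r}\gamma_i$. Then $\#\{i:\gamma_i>0\}=\sum_rw_rZ^{(r)}$. We compare $Z^{(r)}$ just before time $T+1$ with $Q^{*(r)}_T$.

Admissions increase both by the same amount. A start lowers $Z^{(r)}$ by one if it is positive, and otherwise leaves it at most $r$. By induction, $Z^{(r)}\le Q_T^{*(r)}+r$. Also $Z^{(k_{\max})}=Q^*_T$. Hence
$$\#\{i:\gamma_i>0\}\le\sum_rw_rQ^{*(r)}_T+\mathbf 1\{Q^*_T>0\}\ln k_{\max}.$$

Following [2], let $V_i$ be the start time of the last task of job $i$. The job is counted for at least $V_i-a_i-2$ values of $T$, and $\mathbb E[C_i-V_i]\le k_i\mathbb EW$. Sum over $T$ and apply Lemma 6(b). ∎

**Proof of Theorem 1.** Fix $\pi$, and apply Lemma 8 at each level $r$. Substitute into Lemma 9, using $\sum_rw_rK_r=n$, $K_r\le K$ and $\bar k\le1+2\bar k\ln k_{\max}$. Then take the infimum over $\pi$. The second bound uses $\sigma_*>0$ from Proposition 1. ∎

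## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The definition of $g$ and averaging show that $\mathcal S^*$ is nonempty. It is compact and convex.

Extend $\mu\in\mathcal S^*$ to all integer times. Let $\theta$ be the shift, and let $\mathcal H$ be generated by $(N_t)_{t<0}$. Events in $\mathcal H$ can be approximated by events of finitely many counts. So, by Lemma 1(c), the law of $(N_t)_{t\ge0}$ given any $B\in\mathcal H$ of positive probability lies in $\mathcal S$. By (7),
$$H^{(t)}:=\mathbb E[Y(0,t)\mid\mathcal H]\ge-\kappa_0 .$$

*Step 1: $\|H^{(t)}\|_3\le2\kappa_0$.* Fix $t$ and a bounded function $\phi$ of $r$ consecutive counts. For large $L$, choose an engine whose first $L$ counts are within total variation distance $L^{-4}$ of $\mu$. It has $\mathbb EY(0,L)=o(1)$, so $\mathbb E\Lambda(0,L)=O(1)$. Hence some $u\in[r,L-t]$ has $\mathbb E\Lambda(u,u+t)=O(1/L)$.

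Evaluate $\phi$ on the $r$ counts before $u$. By (5) and Hölder's inequality,
$$|\mathbb E[\phi\,Y(u,u+t)]|\le2\kappa_0\|\phi\|_{3/2}+o(1).$$
Let $L\to\infty$ and use stationarity and duality.

*Step 2: Decomposition, as in [15].* Let $H$ be a weak $L^3$ limit point of the Cesàro means of $H^{(t)}$. Then $H\ge-\kappa_0$ and $\|H\|_3\le2\kappa_0$. The identity $H^{(t+1)}=\mathbb E[g-N_0+H^{(t)}\circ\theta\mid\mathcal H]$ gives $H=\mathbb E[g-N_0+H\circ\theta\mid\mathcal H]$.

With $H_t=H\circ\theta^t$, the variables $\xi_t=g-N_t+H_{t+1}-H_t$ are therefore stationary martingale differences in $L^3$, and
$$Y(s,t)=M(s,t)+H_s-H_t.\tag{12}$$
This proves (1) with $\sigma(\mu)=\|\xi_0\|_2$ and $\kappa=4\kappa_0$.

*Step 3: An ergodic minimizer.* By (1), $\sigma$ is a uniform limit of continuous functions on $\mathcal S^*$, and $\sigma^2$ is affine. So the minimizers form a nonempty compact convex set. Let $\mu^*$ be an extreme point of it.

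Suppose an invariant event has probability strictly between $0$ and $1$. Up to a null set it lies in $\mathcal H$. Conditioning on it and on its complement gives two distinct stationary laws in $\mathcal S$. By (7) both have mean at most $g$, so both have mean exactly $g$. Both are then minimizers, which contradicts extremality. So $\mu^*$ is ergodic.

*Step 4: Positivity.* Suppose $\sigma_*=0$, and condition $\mu^*$ on $\{H\le x\}$ for a large $x$. By (12), the resulting law in $\mathcal S$ has $N(0,t)\ge gt-x-\kappa_0$ almost surely, for all $t$.

Assumption 2 gives numbers $b_l>0$ with $c=\sum_l1/b_l<g$ and $p=\Pr[X_l\ge b_l\ \forall l]>0$. Put $J=\lceil ct\rceil+m+1$. With probability $p^J$, the first $J$ tasks all satisfy these bounds. At most $ct$ of them then complete by time $t$, so $N(0,t)<J$. Thus $\Pr[N(0,t)<J]\ge p^J$ for every engine, and hence for every law in $\mathcal S$. This is a contradiction for large $t$. ∎

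**Proof of Proposition 2.** Divide time into consecutive phases of lengths $2^j$, $j\ge0$. In phase $j$, run a fresh engine $e_j$ whose first $2^j$ counts are within total variation distance $2^{-6j}$ of $\mu^*$.

At the end of a phase, let its real tasks run out and start the next engine on schedule. As long as a real task of an earlier phase holds a server, give the current engine only phantoms. No server conflicts arise. The runs of the $e_j$, with these phantoms counted, are independent.

The starts lost to these phantoms occur within time $R_t$ of the beginning $t$ of the phase. Since $R_t$ is independent of the run of $e_j$, their number has $L^3$ norm at most $\kappa$.

Couple the runs with independent copies of $\mu^*$, so that phase $j$ disagrees with its copy with probability at most $2^{-6j}$. By Hölder's inequality, the total discrepancy of counts in that phase has $L^3$ norm at most $2^{-j}\cdot\kappa2^j=\kappa$.

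Let $M$ concatenate the martingales (12) of these copies. A window of length $L$ meets $O(1+\ln L)$ phases. Each contributes an error bounded in $L^3$, including the terms $H$ at its two ends. The maximum of $|H_s|$ over the window has $L^3$ norm $O(L^{1/3})$. This proves the second condition in (2).

By the ergodic theorem, $b$ consecutive slots within one phase satisfy $\mathbb E|\sum(\xi_u^2-\sigma_*^2)|\le\varepsilon b+\kappa_\varepsilon$. Summing over the phases that meet the window proves the first condition. ∎

## Appendix C: Integer Service Times

**Lemma 10.** *Suppose the service times are integers and the overheads are constant integers. Any policy can be replaced by one that acts only at integer times and whose start and completion times are the original ones rounded up. A non-anticipative policy remains non-anticipative.*

*Proof.* Perform at time $\lceil s\rceil$ each action originally taken at time $s$, keeping the order. If a copy finishes just when it should be cancelled, idle its server for the overhead instead.

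For integer $x$ we have $\lceil s+x\rceil=\lceil s\rceil+x$. So every server is free when it is needed. Also, every completion observed by an integer time in the original system is observed by that time in the new one. The new policy can therefore simulate the original causally. ∎

For an engine that acts at integer times, let $x_t$ and $\alpha_t$ be its states and actions. Given a bounded $h$ satisfying (4), put
$$\xi_t=\mathbb E[h(x_{t+1})\mid x_t,\alpha_t]-h(x_{t+1}).$$
In the remaining appendices, $M$ sums the bounded martingale differences $\xi_t$, and $\Lambda$ sums the losses $\Delta(x_t,\alpha_t)$. By (4),
$$Y(s,t)=M(s,t)+\Lambda(s,t)+h(x_t)-h(x_s).\tag{13}$$

## Appendix D: Proof of Theorem 2

We build a system in which replicating at age $j$ loses a tiny amount of throughput and saves a definite amount of variance. Whether this is worthwhile depends on future arrivals.

*Step 1: The system.* Let $\eta_1\ge\eta_2\ge\cdots$ lie in $(0,0.01]$. Take zero overheads and $X_2\equiv1$. Let $X_1$ be a positive integer whose probabilities $c_x=\Pr[X_1>x+1\mid X_1>x]$ are
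$$c_0=\frac1{5-3\eta_1},\qquad c_x=\frac{3(1-\eta_x)}{5-3\eta_{x+1}}\in[0.59,0.61]\quad(x\ge1).$$
Assumptions 1 and 2 hold. By Lemma 10, we consider policies that act at integer times. Running a copy of a completed task is equivalent to idling. The state is the age $x$ of the task on server 1, with $x=0$ if that server is free.

Take $g=5/3$, $h(0)=0$, and $h(x)=\eta_x-5/3$ for $x\ge1$. Direct substitution in (4) gives three cases.

- The *plain* action, which starts a new task on each free server, has $\Delta=0$.
- *Replicating* the task of server 1 on server 2 in a state $x\ge1$ has $\Delta=\eta_x$. It leads to state $0$, and $\xi=0$.
- Every other action has $\Delta\ge2/3$.

By (13), the capacity is indeed $5/3$. The plain action has variance $s_x=c_x(1-c_x)(5/3-\eta_{x+1})^2$. Here $s_x\le0.7$ for all $x$, and $s_x\ge0.65$ for $x\ge1$.

*Step 2: Variances.* The *cutoff-$i$* engine acts plainly in states below $i$ and replicates in state $i$. With $p_x=\Pr[X_1>x]$, its variance per slot is
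$$v_i=\sum_{x<i}p_xs_x\Big/\sum_{x\le i}p_x\le0.7 .$$
Fix $j\ge1$. Since $v_{j+1}-v_j=p_j(s_j-c_jv_j)/\sum_{x\le j+1}p_x$, there is $\gamma>0$, depending only on $j$, with
$$\sqrt{v_{j+1}/2\pi}-\sqrt{v_j/2\pi}\ge\gamma .$$
Below, $\kappa$ may depend on $j$ but on no other parameter. All estimates are uniform in the sequence $(\eta_x)$.

For $i\in\{j,j+1\}$, set $\varphi(x)=-v_i$ for $x\ge i$, and $\varphi(x)=s_x-v_i+c_x\varphi(x+1)$ for $x<i$. The definition of $v_i$ gives $\varphi(0)=0$. Consider
$$\mathbb E[\xi^2+\varphi(x')\mid x,\alpha]-\varphi(x).$$
It equals $v_i$ for the plain action at $x<i$ and for replication at $x\ge i$. For the plain action at $x\ge i$ it equals $v_i+s_x-c_xv_i\ge v_i$. When $i=j+1$, every remaining action has $\Delta\ge\eta_j$. Summing over $\ell$ slots, every engine satisfies
$$\mathbb E[M(t,t+\ell)^2\mid\mathcal F_t]\ge v_{j+1}\ell-\kappa-\frac\kappa{\eta_j}\mathbb E[\Lambda(t,t+\ell)\mid\mathcal F_t].\tag{14}$$
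For the cutoff-$j$ engine, the left side is at most $v_j\ell+\kappa$.

*Step 3: Two instances.* Let $k,\vartheta,J$ be parameters, and let $L$ be a large multiple of $3$. Suppose $\eta_j=\vartheta/\sqrt L$. Put $z=\lfloor J\sqrt L\rfloor$ and $n=2gL$. All jobs have one task.

- In $\mathcal I_1$, job $i$ arrives at time $(\lfloor i/g\rfloor-z)^+$.
- $\mathcal I_2$ is the same, except that jobs $i>gL$ that would arrive before time $L$ arrive at time $L$.

The instances agree before time $L-z$. So a non-anticipative $\pi$ has the same value $\lambda=\mathbb E\Lambda(0,L-z)$ in both. For each instance, put $D_0=n^{-1}\sum_i(i/g-a_i)\le z+1$.

Apply Lemma 4 to the block increments of $-M$, with
$$\ell=\lfloor L^{1/5}\rfloor,\qquad\beta=k/\sqrt L,\qquad F(y)=\beta^{-1}\ln\big(1+e^{\beta\sum_i y_i}\big).$$
For $\pi$, use (14) on the blocks before $L-z$, and extend to time $L$ by Jensen's inequality. As $L\to\infty$,
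$$\mathbb EM(0,L)^-\ge\big(\sqrt{v_{j+1}/2\pi}-1/k-o(1)\big)\sqrt L-\kappa k\lambda/\vartheta.\tag{15}$$
For the cutoff-$j$ engine, the upper bound in Lemma 4 gives
$$\mathbb EM(0,L)^-\le\big(\sqrt{v_j/2\pi}+1/k+o(1)\big)\sqrt L.\tag{16}$$

*Step 4: Lower bounds for $\pi$.* Let $\tau_i$ be the time of the $i$-th start. We may assume it has finite mean. Optional stopping in (13) gives
$$g\,\mathbb E\tau_i\ge i+\mathbb E\Lambda(0,\tau_i)-\kappa.$$
For $i>gL$, we have $\tau_i\ge L-z$ in $\mathcal I_1$ and $\tau_i\ge L$ in $\mathcal I_2$. In $\mathcal I_2$ we also have $Y(0,L)\ge0$, so $\Lambda(0,L)\ge M(0,L)^--\kappa$. Therefore
$$g[D(\pi,\mathcal I_1)-D_0]\ge\tfrac12\lambda-\kappa,\qquad g[D(\pi,\mathcal I_2)-D_0]\ge\tfrac12\mathbb EM(0,L)^--\kappa.\tag{17}$$

*Step 5: Upper bounds for the optimum.* On $\mathcal I_1$ run the engine that always acts plainly. On $\mathcal I_2$ run the cutoff-$j$ engine. Give each start to the oldest waiting job, or to a phantom if no job waits. In this step $N$ counts both kinds of starts.

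Let $P_i$ be the number of phantoms before job $i$ starts. Suppose the last of them occurs at time $t<a_i\le2L$. Then $P_i$ is at most $N(0,t+1)$ minus the number of arrivals by time $t$. That number is at least $g(t+z)-1$, unless the instance is $\mathcal I_2$, $i>gL$, $t<L$, and exactly $gL$ jobs have arrived. By (13),
$$P_i\le\Big(\max_{t\le2L}|M(0,t)|-gz\Big)^++\mathbf 1\{\mathcal I_2,\ i>gL\}\,M(0,L)^-+\kappa .$$
By Doob's inequality, the first term has mean at most $\kappa L/z\le\kappa\sqrt L/J$.

Job $i$ starts at a stopping time $\tau_i\le\kappa L$, and its mean service time is at most $\kappa$. Optional stopping gives $g\,\mathbb E\tau_i\le i+\mathbb EP_i+\mathbb E\Lambda(0,\tau_i)+\kappa$. The loss is zero on $\mathcal I_1$ and at most $\eta_j\tau_i\le\kappa\vartheta\sqrt L$ on $\mathcal I_2$. With (16), this yields
$$g[D^*(\mathcal I_1)-D_0]\le\kappa\sqrt L/J+\kappa,$$
$$g[D^*(\mathcal I_2)-D_0]\le\Big(\tfrac12\sqrt{v_j/2\pi}+\tfrac1{2k}+\kappa\vartheta+\tfrac\kappa J+o(1)\Big)\sqrt L .$$

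*Step 6: Choice of parameters.* Let $E_r=g[D(\pi,\mathcal I_r)-D^*(\mathcal I_r)]$. By (15), (17) and Step 5,
$$E_1\ge\frac\lambda2-\frac{\kappa\sqrt L}J-\kappa,\qquad E_2\ge\Big(\frac\gamma2-\frac1k-\kappa\vartheta-\frac\kappa J-o(1)\Big)\sqrt L-\frac{\kappa k\lambda}\vartheta .$$
Choose $k$ and $\vartheta$ with $1/k+\kappa\vartheta\le\gamma/8$. Then either $\lambda>\gamma\vartheta\sqrt L/(8\kappa k)$, or $E_2\ge(\gamma/4-\kappa/J-o(1))\sqrt L$.

Now choose $J$ large. We obtain positive constants $\vartheta_j,b_j,B_j$, depending only on $j$, with the following property. If $L$ is large and $\eta_j=\vartheta_j/\sqrt L$, every non-anticipative policy has a gap of at least $b_j\sqrt L$ on one of the two instances. Both instances have $D^*+\sqrt n\le B_j\sqrt L$.

Finally, choose $L_1,L_2,\dots$ in turn, so large that the numbers $\eta_j=\vartheta_j/\sqrt{L_j}$ are nonincreasing and at most $0.01$, and
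$$b_j\sqrt{L_j}\ge j\big(1+\psi(B_j\sqrt{L_j})\big).$$
The supremum in Theorem 2 is then at least $j$, for every $j$. ∎

## Appendix E: Proofs of Proposition 3 and Theorem 3

**Proof of Proposition 3.** Let $v$ be the minimum variance attained by $y^*$. By complementary slackness, the LP engine has $\Lambda=0$. By (13) and the ergodic theorem for finite irreducible chains, it satisfies (2) with $v$ in place of $\sigma_*^2$. Its stationary version lies in $\mathcal S^*$, so $v\ge\sigma_*^2$.

For the reverse inequality, take engines whose first $L$ counts are within total variation distance $L^{-4}$ of $\mu^*$. Round them by Lemma 10, which changes $N(0,L)$ by at most $N_{L-1}$. The rounded engines satisfy
$$\mathbb EY(0,L)=O(1),\qquad\mathbb EY(0,L)^2=\sigma_*^2L+o(L).$$
Hence $\mathbb E\Lambda(0,L)=O(1)$, and the argument for (9) gives $\mathbb EM(0,L)^2\le\sigma_*^2L+o(L)$. Any limit point of their expected state-action frequencies is thus optimal for (3) and has variance at most $\sigma_*^2$. So $v\le\sigma_*^2$. ∎

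**Proof of Theorem 3.** We show that every engine acting at integer times satisfies
$$\mathbb EQ^*_T\le\mathbb EQ_T+\kappa\quad\text{for all arrivals and all }T.\tag{18}$$
Lemma 6(b) with $u=\lceil2/g\rceil$ then gives $\sum_T\mathbb EQ^*_T\le\sum_T\mathbb EQ_T+\kappa K$. Lemmas 9 and 10 finish the proof.

A solvable linear program has a strictly complementary pair of optimal solutions [21]. Since $y^*$ is unique, we can therefore choose $h$ so that $\Delta\ge\delta>0$ outside the support of $y^*$. Call a slot of the competitor *bad* if $y^*(x_t,\alpha_t)=0$.

*The coupling.* Generate the competitor's whole path first. Then generate the states $x^*_t$ of the LP engine. Call slot $t$ *joined* if it is not bad and $x^*_t=x_t$. In a joined slot, set $x^*_{t+1}=x_{t+1}$. In any other slot, draw the transition of $x^*$ with fresh randomness. Then $x^*$ is a Markov chain with the correct law, relative to the joint filtration.

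Let $\chi_t$ indicate that slot $t$ is not joined. Let $s^*$ be the last maximizer in the formula for $Q^*_T$. It is a function of the path $x^*$ alone. In joined slots $\xi^*_t=\xi_t$, so (13) gives
$$Q^*_T-Q_T\le\kappa+\max_{s\le T}\sum_{t=s}^{T-1}\big(\chi_t\xi^*_t-\delta\mathbf 1\{t\text{ bad}\}\big)-\sum_{t<T}\mathbf 1\{s^*\le t\}\chi_t\xi_t.\tag{19}$$

*The last sum has mean zero.* Given the joint history through time $t+1$, the probability of $\{s^*\le t\}$ depends only on $x^*_0,\dots,x^*_{t+1}$. When $\chi_t=1$, the states $x^*_{t+1}$ and $x_{t+1}$ are conditionally independent given the history through $\alpha_t$. Since $\xi_t$ has conditional mean zero, each term has mean zero.

*The maximum has bounded mean.* Condition on the competitor's whole path. The bad slots are now fixed, and the variables $\chi_t\xi^*_t$ are still martingale differences. Cut $[0,T)$ just before each bad slot. Within each resulting segment, the chains stay joined once they join.

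The recurrent class is finite, irreducible and aperiodic. So there are $r$ and $p>0$ such that the LP chain moves between any two of its states in exactly $r$ steps with probability at least $p$. Outside bad slots the competitor is in this class. Hence, whatever the past, the number of slots with $\chi_t=1$ in a segment has a uniformly geometric tail.

Number the segments backward from $T$. Let $\zeta_i$ and $\bar\zeta_i$ be the sums of $\chi_t\xi^*_t$ and of $\chi_t|\xi^*_t|$ over segment $i$. Their sixth moments are bounded, and in time order the $\zeta_i$ are martingale differences. If $s$ lies in segment $i+1$, the sum in (19) is at most
$$\zeta_1+\dots+\zeta_i+\bar\zeta_{i+1}-\delta i .$$
By Burkholder's inequality, the positive part of this expression has mean at most $\kappa i^3/(\delta i)^5$ for $i\ge1$. For $i=0$ its mean is at most $\kappa$. These bounds are summable, which proves (18). ∎
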